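# Two Extra Contents per Cache Replace the Broadcast Link, up to a Constant Factor, in Large Distributed Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cluster of $m$ caches that serves a batch of at most $m$ independent and identically distributed requests. Each cache serves one request, any request may be sent to any cache, and a central server supplies whatever is missing. Moharir and Karamchandani let the server broadcast, so that one transmission can help many users. We determine how much storage this link is worth when each cache holds a fixed number $k$ of equal-sized contents and the catalog has $O(m)$ contents.

For every popularity distribution, if some broadcast policy with arbitrary coding has expected rate $R$, then some placement of $k+2$ whole contents per cache has expected rate $O(1+R)$ with plain unicast delivery. The number two cannot be lowered. For every $k\ge1$ there are distributions with bounded broadcast rate on which every unicast policy needs rate $\Omega(\sqrt m)$ with storage $k$, and rate $\Omega(\sqrt{\log m})$ with storage $k+1$.

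## I. Introduction

A video delivery network can relieve its central server in several ways. It can install more storage near the users, steer each request to a cache holding the right content, or let many users share one server transmission. A designer would like to know how these resources trade against each other.

Moharir and Karamchandani [1] studied a cache cluster that has both flexible matching of requests to caches and a shared server link. They call it Setting A, and contrast it with Setting C, in which the server answers each user separately. The shared link changes what should be stored. A very popular content ties up many caches but costs only one broadcast, and their Knapsack Storage policy sometimes leaves it out of the caches altogether.

We ask how much *any* policy can gain from the shared link. The converses in [1] do not answer this. The one for arbitrary popularity excludes coding. The one that allows coding assumes Zipf popularity and is void once the caches can jointly hold the catalog.

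### A. Contributions

Our results concern equal-sized contents, fixed storage $k$, a catalog of size $O(m)$, and at most $m$ i.i.d. requests.

(i) *Converse with Coding:* For every popularity distribution, the optimal broadcast rate with storage $k$ is at least a constant times the optimal unicast rate with storage $k+2$, minus one (Theorem 1). The bound covers all coded policies. It holds even at full load, where every unused cache means an unmatched request.

(ii) *Our Policy:* We prove the converse by turning any broadcast policy into a placement of whole contents, which we call Two-Layer Storage. Its delivery phase uses only a maximum matching and unicast transmissions (Theorem 2).

(iii) *Necessity of Two Extra Contents:* With no extra storage, the gap between the two settings can be $\Omega(\sqrt m)$. With one extra content per cache, it can still be $\Omega(\sqrt{\log m})$ (Theorem 3).

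## II. Setting

Fix an integer $k\ge1$ and a real number $c\ge1$. There are $m$ caches and $n\le cm$ contents.

### A. Storage Model

The contents $W_1,\dots,W_n$ are independent uniform bit strings of a common, arbitrary length. Lengths and entropies are measured in units of one content. Cache $j$ holds an arbitrary function $Z_j$ of the contents with $H(Z_j)\le k$.

### B. Request Model

A batch consists of $\tilde m\le m$ i.i.d. requests. Each asks for Content $i$ with probability $p_i$, where $p_1\ge\dots\ge p_n>0$ is arbitrary and known at placement time. Let $D_i$ be the number of requests for Content $i$.

### C. Service Model

After seeing the batch, a policy assigns users to distinct caches. It may leave some users unassigned. Every user must recover its content exactly, from its cache and what it hears from the server.

In **Setting A**, all users hear one common message. In **Setting C**, each user hears only its own message. Messages are arbitrary functions of the contents, and their lengths depend on the batch.

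### D. Goal

The rate is the total length sent by the server. Let $R_A(k)$ and $R_C(k)$ be the infima of the expected rate in the two settings. Clearly $R_A(k)\le R_C(k)$. We seek the least extra storage that reverses this inequality up to constants.

## III. Preliminaries

We write $x(A)=\sum_{i\in A}x_i$. A placement of whole contents is a bipartite graph between contents and caches. Let $\Gamma(A)$ be the set of caches storing some content of $A$. By the defect form of Hall's theorem, the number of requests missed by a maximum matching is
$$\max_A\big(D(A)-|\Gamma(A)|\big).\tag{1}$$

For $\tilde m=m$, put $\mu_i=mp_i$ and let $Y_i$ be independent Poisson variables with means $\mu_i$. We use the Chernoff–Hoeffding bounds [8], the bounded differences inequality for independent variables and for random permutations [9], and the following facts.

**(P1)** For every event $\mathcal B$, we have $\mathbb P(D\in\mathcal B)\le e\sqrt m\,\mathbb P(Y\in\mathcal B)$. If $f\ge0$ is nondecreasing or nonincreasing, then $\mathbb Ef(D)\le2\,\mathbb Ef(Y)$. Both follow by conditioning on $\sum_iY_i$; see [7].

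**(P2)** If $K$ is binomial or Poisson with mean $\lambda$, and $u\ge0$ is an integer, then
$$\mathbb E(K-u)^+\le\mathbb E\binom K{u+1}\le\frac{\lambda^{u+1}}{(u+1)!}\le\Big(\frac{e\lambda}{u+1}\Big)^{u+1}.$$

**(P3)** If $K$ is a sum of independent variables in $[0,1]$, then $\mathbb P(K\ge x)\le(e\,\mathbb EK/x)^x$ and $\mathbb Ee^{\gamma K}\le\exp(e^\gamma\,\mathbb EK)$ for $x,\gamma>0$. Sampling without replacement does not increase exponential moments [8].

**(P4)** Suppose that for each $x\in\mathcal B$ there is a nonempty set $A$ of coordinates such that every $y\in\mathcal E$ differs from $x$ in at least $u\sqrt{|A|}$ coordinates of $A$. Then Talagrand's inequality [10] gives $\mathbb P(Y\in\mathcal B)\,\mathbb P(Y\in\mathcal E)\le e^{-u^2/4}$.

**(P5)** Let $z$ be a bounded function of $Y$, and let $\Xi$ contain each coordinate independently with probability $\xi$. Then
$$\mathbb E\big[\mathbb E(z\mid\Xi,Y_\Xi)^2\big]\le(\mathbb Ez)^2+\xi\,\mathbb Ez^2.$$
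Indeed, each nonconstant term of the orthogonal decomposition of $z$ [11] survives the conditioning with probability at most $\xi$.

## IV. Main Results and Discussion

The results below are proved in Section V, with the supporting lemmas deferred to the Appendix.

### A. Converse with Coding

**Theorem 1.** *There is a constant $C=C(k,c)$ with the following property. For all $n\le cm$, all $\tilde m\le m$, and every popularity distribution,*
$$R_C(k+2)\le C\big(1+R_A(k)\big).$$
*This bound is achieved by storing at most $k+2$ whole contents per cache and unicasting the requests missed by a maximum matching.*

Thus $R_C(k+2)/C-1\le R_A(k)\le R_C(k)$. Any unicast converse now yields a converse for coded broadcast policies. Here is an explicit one.

**Corollary 1.** *For $v>0$, let $n_v$ be the number of pairs $(i,u)$, with $u$ a positive integer, such that $\mathbb P(D_i\ge u)\ge v$. Under the assumptions of Theorem 1,*
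$$1+R_A(k)\ge v\big(n_v-(k+2)m\big)/C.$$

**Remark 1.** Take $\tilde m=m$, $n=cm$, and Zipf popularity with parameter $\beta>1$. Put $r=\lfloor(k+2)/c\rfloor$ and $v=\mathbb P(D_n\ge r+1)$. Then $n_v\ge(r+1)n$, so
$$1+R_A(k)=\Omega\big(m^{1-(r+1)(\beta-1)}\big).$$
The bounded rate asserted for $k>\lceil c\rceil$ in [1, Corollary 2] therefore cannot hold when $\beta$ is close to one. We use none of the rate estimates of [1].

### B. Our Policy

The conversion only requires the given policy to do well on a constant fraction of batches. Call a batch *$R$-servable* for a placement if some assignment and some common message of entropy at most $R$ serve it.

**Theorem 2.** *Let $\tilde m=m$, $n\le cm$, and $R\ge1$. Suppose that for some coded placement with storage $k$, the batch is $R$-servable with probability at least $1/3$. Then there is a placement of at most $k+2$ whole contents per cache for which a maximum matching misses $O(R)$ requests in expectation. The implied constant depends only on $k$ and $c$.*

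**Two-Layer Storage: Part 1.** Choose a small collection of contents and cache states as side information. Store a content on a cache if the cache and the side information nearly determine it. After a few contents are discarded, at most $k$ remain on each cache. The side information serves only to define this *base placement*, and is never transmitted.

**Two-Layer Storage: Part 2.** Give every cache two more slots, and fill each layer of slots in random order. The first layer holds only the most popular contents. The second holds a wider class of popular contents in proportion to popularity. A small part of it is reserved for spare copies.

**Remark 2.** The first layer gives work to the caches that the base placement leaves idle. The second absorbs fluctuations in demand. We make no claim that the base placement can be computed efficiently.

### C. Necessity of Two Extra Contents

**Theorem 3.** *Fix $k\ge1$, and let $\tilde m=m$ and $n=km+2$. Give two contents popularity $(1-k/\sqrt m)/2$ each, and all other contents popularity $m^{-3/2}$. For $m$ large enough,*
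$$R_A(k)\le2+\frac{k^2}2,\qquad R_C(k)\ge\frac{\sqrt m}2,\qquad R_C(k+1)\ge\frac{\sqrt{\ln m}}5.$$

**Remark 3.** The broadcast policy in this example does what [1] recommends: it does not store the most popular contents. One extra slot per cache covers their mean demand. Covering their fluctuations takes order $\sqrt{m\log m}$ further slots.

### D. Alternative Distributed Caching Settings

No fixed amount of extra storage suffices if we drop any of the following three assumptions. Let $k'$ be the storage in the unicast system.

1. *Flexible matching.* With fixed matching and $m$ uniform requests for $\sqrt m$ contents, broadcast needs at most $\sqrt m$. Unicast needs at least $m-k'\sqrt m$.
2. *Independent requests.* If all $m$ users want the same content, chosen uniformly from $m$ contents, broadcast needs at most $1$. Unicast needs at least $m-k'$.
3. *Load at most one.* With a single content and $\tilde m>m$, broadcast needs at most $1$. Unicast needs at least $\tilde m-m$.

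## V. Proofs

### A. Proof of Theorem 1

We deduce Theorem 1 from Theorem 2. Take a broadcast policy with expected rate at most $R_0=1+R_A(k)$. If $\tilde m=m$, Markov's inequality lets us apply Theorem 2 with $R=3R_0$.

Otherwise, add a dummy content of popularity $1-\tilde m/m$, rescale the other popularities, and draw $m$ requests. The number of real requests is binomial with median $\tilde m$. Generate them as an initial segment of an i.i.d. sequence that is independent of this number.

With probability at least $\frac12\cdot\frac23$, there are at most $\tilde m$ real requests and the first $\tilde m$ terms of the sequence are $3R_0$-servable. Broadcasting the dummy content as well then serves the batch. So Theorem 2 applies with $R=3R_0+1$ and with $c+1$ in place of $c$.

With probability at least $1/2$, there are at least $\tilde m$ real requests. Since (1) is nondecreasing in $D$, the resulting placement misses at most twice as many requests, in expectation, in the original system. ∎

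### B. Proof of Theorem 2

Put $\rho=R/m$ and $L=\ln(1/\rho)$. At most $m$ requests can be missed, so we may assume that $L$ exceeds any given function of $k$ and $c$. Implied constants depend only on $k$ and $c$, and $o(\cdot)$ refers to $L\to\infty$. Note that $m\ge e^L$ and $n\rho^2=o(R)$.

Fix the constants
$$\alpha=10^{-4},\qquad\kappa=\frac{8k}\alpha,\qquad\delta=\frac1{2+4\kappa\ln(2\kappa)},\qquad\gamma=\frac{20}\delta,$$
$$\theta=\frac{e^{-\gamma}}{160},\qquad M=\Big\lceil\frac{8k}\theta\Big\rceil,\qquad\eta=\frac1{48M^2}.$$
They satisfy $80\theta\le\alpha/16$ and $4\eta\le\delta/8$. Also put
$$t=R\rho^{-2\eta},\qquad s=R\rho^{-3\eta},\qquad\xi=\rho^{4\eta},\qquad h=\lceil L^3\rceil.$$

Let $T$ be the shortest initial segment of the catalog that contains every content with $\mu_i>L^2$ and has mass $\sigma=\mu(T)\ge R/\xi$. By minimality,
$$\text{either }\ \mu_i>L^2\text{ for all }i\in T,\qquad\text{or }\ \sigma\le2R/\xi.\tag{2}$$
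By (P2),
$$\mathbb E(D_i-h)^+\le\rho^2\quad\text{and}\quad\mathbb E(Y_i-h)^+\le\rho^2\qquad\text{whenever }\mu_i\le L^2.\tag{3}$$
The inequalities of Chebyshev and Markov show that, with probability $1-o(1)$, the vector $y=D$ satisfies
$$\sum_iy_i=m,\qquad y(T)\le\Big(1+\frac1{2L}\Big)\sigma,\qquad\sum_{i\notin T}(y_i-h)^+\le R.\tag{4}$$

**Lemma 1.** *There are a set $F$ of at most $t$ contents and a placement $G$ of at most $k$ whole contents per cache, with $w_i$ copies of Content $i$, such that:*

*(a) $\sum_{i\notin F}\mathbb P(Y_i>w_i)=O(R)$.*

*(b) There is a set $\mathcal E$ with $\mathbb P(Y\in\mathcal E)\ge e^{-t}$ such that every $y\in\mathcal E$ satisfies (4), and $G$ can match all requests of $y$ for contents outside $F$.*

Let $Q$ be the set of contents outside $T\cup F$. Delete all other contents from $G$ and set their $w_i$ to zero. This is the base placement. Write $N(\cdot)$ for neighborhoods in $G$, on either side, and put $\hat y_i=\min\{y_i,h\}$.

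The event in Lemma 1(b) may be very unlikely. The next lemma shows that approximate Hall conditions nevertheless hold for almost all batches.

**Lemma 2.** *With probability at least $1-m^{-3}$, the following hold for all $A\subseteq Q$ and all sets $J$ of caches:*
$$\hat Y(A)\le|N(A)|+|A|+s,\tag{5}$$
$$(1-L^{-2})|J|\le Y(N(J))+(1+1/L)\sigma.\tag{6}$$

The error $s$ is much larger than $R$, but a few spare copies will reduce it. For $S\subseteq Q$, define
$$\Delta_S(x)=\max_{A\subseteq S}\big(x(A)-|N(A)|\big).$$
This function is nonnegative, convex and nondecreasing. It also satisfies $\Delta_S(x)\le\Delta_S(x')+\sum_{i\in S}(x_i-x_i')^+$.

**Lemma 3.** *Let $u_i=\lfloor w_i/M\rfloor+2$. There is a set $S\subseteq Q$ with $|Q\setminus S|=O(m\sqrt\rho)$ such that $\mathbb P(Y_i>w_i)\le\sqrt\rho$ for all $i\in S$, and*
$$\mathbb E\,\Delta_S(D-u-3)\le4R.$$

Call Content $i$ *heavy* if $\mu_i\ge\delta L$. Let $\mathcal H$ be the set of heavy contents, so that $|\mathcal H|=o(m)$.

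**Lemma 4.** *We have $\mu(\mathcal H)\ge(1-\alpha/4)m$ and $T\subseteq\mathcal H$.*

We can now define the two layers. Since $2(4\alpha)^{1/4}<1/2$, there is a constant $q_0\ge8$ such that
$$2(4\alpha)^{1/4-2/q}(4ecM^2q)^{1/q}\le\tfrac12\qquad\text{for all }q\ge q_0.\tag{7}$$
We have $\sum_{q\ge1}|\{i:w_i\ge q\}|\le km$, and the harmonic series diverges. So we can fix an integer $q$ with $q_0\le q=O(1)$ and
$$q\,|\{i:w_i\ge q\}|\le\theta m/400.$$

Call Content $i$ *exceptional* if $i\notin S$ and $\mu_i\le L^2$. By (2) and Lemmas 1, 3 and 4, there are $O(m\sqrt\rho)$ exceptional contents.

* **Layer 1** consists of exactly $m$ copies. Each $i\in T$ receives $m\mu_i/\sigma$ of them, rounded up or down.
* **Layer 2** contains $g_i=\lfloor(1-\theta)m\mu_i/\mu(\mathcal H)\rfloor$ *bulk* copies of each heavy content. Thus $0.99\mu_i\le g_i\le2\mu_i$.
* Layer 2 also contains *spare* copies. Each content with $w_i\ge q$ receives $\lceil2w_i/M\rceil+100q$ of them. Each exceptional content receives a further $2h$.

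The number of spare copies is at most $2km/M+101\theta m/400+o(m)\le\theta m$. Pad Layer 2 with blanks to size $m$. Assign the two layers to the caches by independent uniform bijections. Write $\Gamma(\cdot)$ for neighborhoods in the union of $G$ and the two layers.

In the next two lemmas, the expectation is over the batch and the bijections.

**Lemma 5.** $\displaystyle\mathbb E\max_{A:\,|\Gamma(A)|\le\alpha m}\big(D(A)-|\Gamma(A)|\big)^+=O(R)$.

**Lemma 6.** $\displaystyle\mathbb E\max_{A:\,|\Gamma(A)|>\alpha m}\big(D(A)-|\Gamma(A)|\big)^+=O(R)$.

By (1) and these two lemmas, a maximum matching misses $O(R)$ requests in expectation. Some fixed pair of bijections does at least as well. ∎

### C. Proofs of Corollary 1 and Theorem 3

Consider any unicast policy with storage $k'$. Let $a_{i,u}\in[0,1]$ be the $u$-th largest of the numbers $I(W_i;Z_j)$, $1\le j\le m$. The contents are independent, so $\sum_iI(W_i;Z_j)\le k'$ for each $j$. Hence $\sum_{i,u}a_{i,u}\le k'm$.

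A user who wants Content $i$ needs a message of length at least $1-I(W_i;Z_j)$ at cache $j$, and at least $1$ if unassigned. Users occupy distinct caches. Therefore the expected rate is at least $\sum_{i,u}\mathbb P(D_i\ge u)(1-a_{i,u})$, and
$$R_C(k')\ge v\,(n_v-k'm).\tag{8}$$
Together with Theorem 1, this proves Corollary 1.

For the upper bound in Theorem 3, store each unpopular content once, with $k$ on each cache. Broadcast the two popular contents and the content of every unmatched unpopular request. By (P2), each cache accounts for at most $k^2/(2m)$ such requests in expectation.

For the lower bounds, take $v=1/(2\sqrt m)$. Each unpopular content has $\mathbb P(D_i\ge1)\ge v$. Each popular content has mean demand $(m-k\sqrt m)/2$ and standard deviation asymptotic to $\sqrt m/2$. By the Berry–Esseen theorem, as $m\to\infty$,
$$\mathbb P\Big(D_i\ge\frac m2+\frac14\sqrt{m\ln m}\Big)=m^{-1/8-o(1)}\ge v.$$
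Hence $n_v\ge(k+1)m+\frac12\sqrt{m\ln m}-2$. Apply (8) with $k'=k$ and $k'=k+1$. ∎

## VI. Related Work

The closest work is [1], which introduced Setting A and compared it with Setting C. Its Theorem 4 solves Setting C for one whole content per cache, and (8) adapts that counting argument. Its Corollary 4 discusses the unicast rate of one particular policy, under Zipf popularity, with storage at least $\lceil c\rceil+2$. We use its Match Least Popular ordering in Lemma 5.

Hachem, Karamchandani, Moharir and Diggavi [5] allow matching within clusters. Their cut-set converse is order-tight for Zipf parameter below one, load below one half, and cluster storage below a fixed fraction of the catalog. Reddy, Moharir and Karamchandani [6] extend [1] to pooled caches, with converses for uncoded policies. Unicast systems with flexible matching, including proportional placement, are studied in [3], [4]. Under fixed matching, coded broadcast can give unbounded gains [2]. We know of no earlier bound on the extra storage needed to replace the broadcast link under arbitrary popularity.

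Several ideas in our proof have precedents. Lemma 1 combines the union bound of sample compression [12] with conditioning on a few variables, as in correlation rounding [13]. The halving step in Lemma 6 is a variant of Karger's matroid sampling argument [14]. Sparse random expanders are a standard tool in process flexibility [15].

## VII. Conclusions

With flexible matching, bounded storage, a linear-size catalog, and at most $m$ i.i.d. requests, two extra contents per cache replace both the broadcast link and coding. The rate changes by at most a constant factor and a constant additive term. One extra content is not enough.

Our constant $C(k,c)$ is very large, and we have not tried to optimize it. We also do not know whether $\sqrt{\log m}$ is the largest possible gap with one extra content.

## References

[1] S. Moharir and N. Karamchandani, "Content replication in large distributed caches," arXiv:1603.09153, 2016.

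[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] M. Leconte, M. Lelarge, and L. Massoulié, "Bipartite graph structures for efficient balancing of heterogeneous loads," *ACM SIGMETRICS*, 2012.

[4] B. Tan and L. Massoulié, "Optimal content placement for peer-to-peer video-on-demand systems," arXiv:1004.4709.

[5] J. Hachem, N. Karamchandani, S. Moharir, and S. Diggavi, "Caching with partial adaptive matching," arXiv:1705.03852.

[6] K. S. Reddy, S. Moharir, and N. Karamchandani, "Resource pooling in large-scale content delivery systems," arXiv:1802.03287.

[7] M. Mitzenmacher and E. Upfal, *Probability and Computing*, Cambridge University Press, 2005.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[9] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

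[10] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[11] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, 1981.

[12] N. Littlestone and M. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[14] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Programming*, 1998.

[15] X. Chen, J. Zhang, and Y. Zhou, "Optimal sparse designs for process flexibility via probabilistic expanders," *Oper. Res.*, 2015.

## Appendix

### Proof of Lemma 1

Let $\tau=1/(2k+3)$ and $b=\lceil2R/\tau\rceil$. For a subset $U$ of the $n+m$ variables $W_i,Z_j$, define a graph $G_U$ by joining Content $i$ to cache $j$ whenever
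$$H(W_i\mid Z_j,U)\le\tau.$$
Let $w_i(U)$ be the degree of Content $i$. The graph grows with $U$.

*Step 1: every servable batch has a small witness.* Take an $R$-servable batch, with message $X$. We may assume that every user is assigned a cache. Start with $B=\emptyset$. While some assigned pair $(i,j)$ is not an edge of $G_B$, add $W_i$ and $Z_j$ to $B$. Since $H(W_i\mid X,Z_j)=0$, this lowers $H(X\mid B)$ by at least
$$I(X;W_i\mid Z_j,B)=H(W_i\mid Z_j,B)>\tau.$$
So we end with $|B|\le b$, and $G_B$ matches the whole batch. Call $B$ its *witness*.

There are at most $(e(c+1)m/b)^b\le e^{2bL}$ possible witnesses. Since $bL\ge RL\ge\ln m$,
$$\frac{e^{-2bL}}{6e\sqrt m}\ge e^{-3bL}.\tag{9}$$

*Step 2: one collection works on average.* Define $\Psi(U)=\sum_i\mathbb P(Y_i>w_i(U))$, and suppose that $\Psi=\Psi(U)\ge6b/\eta$. By the Chernoff bound and (P1), at least $\Psi/2$ contents have $D_i>w_i(U)$, except with probability at most $2e^{-\Psi/8}\le1/6$. With probability at least $1/6$, this happens and the batch is also $R$-servable.

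Let $B$ be the most likely witness on this event. By (P1) and (9), with probability at least $e^{-3bL}$ there are at least $\Psi/2$ indices with
$$w_i(U)<Y_i\le w_i(U\cup B).$$
These events are independent, and their probabilities sum to $g=\Psi(U)-\Psi(U\cup B)$. By (P3), $(2eg/\Psi)^{\Psi/2}\ge e^{-3bL}$. Hence $g\ge\rho^\eta\Psi/(2e)$.

Start from $U=\emptyset$, where $\Psi\le cRe^L$, and repeatedly add such a witness. After $O(L\rho^{-\eta})$ rounds we have $\Psi(U)<6b/\eta=O(R)$.

With probability at least $1/6$, the batch is $R$-servable and satisfies (4). Add the most likely witness on this event to $U$. Let $\mathcal E$ consist of the batches in this event that have that witness. By (P1) and (9), $\mathbb P(Y\in\mathcal E)\ge e^{-3bL}\ge e^{-t}$. The final $U$ has size $O(RL\rho^{-\eta})$.

*Step 3: at most $k$ contents per cache.* Let $F=\{i:H(W_i\mid U,W_{<i})<1-\tau\}$. By the chain rule,
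$$\tau|F|\le I(W_1,\dots,W_n;U)\le k|U|,$$
so $|F|\le t$. Let $G$ be $G_U$ with $F$ removed.

Every edge $(i,j)$ of $G$ has $I(W_i;Z_j\mid U,W_{<i})\ge1-2\tau$. For fixed $j$, these informations sum over $i$ to at most $H(Z_j)\le k$. Since $(k+1)(1-2\tau)>k$, each cache has at most $k$ neighbors. Properties (a) and (b) follow from Step 2. ∎

### Proof of Lemma 2

Let $y\in\mathcal E$. Its requests for $Q$ can be matched, so $\hat y(A)\le|N(A)|$ for all $A\subseteq Q$. This matching leaves exactly $y(T\cup F)$ caches unused. By (4), every set $J$ of caches satisfies
$$|J|\le\hat y(N(J))+\Big(1+\frac1{2L}\Big)\sigma+th+R\le\hat y(N(J))+\Big(1+\frac1L\Big)\sigma-s.$$
The last step uses $\sigma\ge R\rho^{-4\eta}$.

If $x$ violates (5) at $A$, then $\hat x(A)-\hat y(A)\ge|A|+s$. If $x$ violates (6) at $J$, put $A=N(J)$. Then $|A|\le k|J|$ and $\hat y(A)-\hat x(A)\ge|J|/L^2+s$.

In both cases $A$ is nonempty, and the number of coordinates of $A$ in which $x$ differs from any $y\in\mathcal E$ is at least
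$$\frac1h\Big(\frac{|A|}{kL^2}+s\Big)\ge\frac{2\sqrt{s/k}}{Lh}\sqrt{|A|}.$$
By (P4), a violation has probability at most $\exp(t-s/(kL^2h^2))\le e^{-t}$. This is at most $m^{-3}$, because $t\ge m^{2\eta}$. ∎

### Proof of Lemma 3

Take a maximum matching in $G$ for the demands $(\hat Y_i-1)^+$, $i\in Q$. Let $z_i\in[0,h]$ count the unmatched requests for Content $i$. Then $\Delta_Q(\hat Y-1-z)=0$. By (1) and (5),
$$\mathbb Ez(Q)\le s+nh/m^3\le2s.$$
Define
$$S=\{i\in Q:\ \mathbb P(Y_i>w_i)\le\sqrt\rho\ \text{ and }\ \mathbb Ez_i\le\xi\}.$$
By Lemma 1(a), $|Q\setminus S|\le O(R/\sqrt\rho)+2s/\xi=O(m\sqrt\rho)$.

*Step 1: average out most coordinates.* Let $\Xi$ be as in (P5). Put
$$X_i=\begin{cases}\hat Y_i-1,&i\in\Xi,\\ \lfloor\mu_i\rfloor-3,&i\notin\Xi.\end{cases}$$
Let $\bar z=\mathbb E(z\mid\Xi,Y_\Xi)$ and $v=\mathbb E(\hat Y-1-z\mid\Xi,Y_\Xi)$. Convexity gives $\Delta_S(v)=0$.

For $i\in\Xi$, we have $X_i-v_i=\bar z_i$. For $i\notin\Xi$, (3) gives $\mathbb E\hat Y_i\ge\mu_i-1$, so $X_i-v_i\le\bar z_i-1\le\bar z_i^2$. By (P5), $\mathbb E\bar z_i^2\le\xi(1+h)\,\mathbb Ez_i$ for $i\in S$. Therefore
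$$\mathbb E\Delta_S(X)\le\sum_{i\in S}\big(\xi\,\mathbb Ez_i+\mathbb E\bar z_i^2\big)\le2s\xi(2+h)\le R.\tag{10}$$

*Step 2: a tail comparison.* Fix $i\in S$ and drop the index. Put $a=\lfloor\mu\rfloor$ and $\pi_j=\mathbb P(Y=j)$. The function $\varphi(x)=\ln((a+1+x)/\mu)$ is nonnegative, increasing and concave on $[0,\infty)$. Define
$$\psi(r)=\sum_{j=0}^{r-1}\varphi(j)=\ln\frac{\pi_a}{\pi_{a+r}}.$$
Since $u\ge2$, concavity gives $\psi(u)\ge u\varphi(u-1)/2$ and $\varphi(Mu)\le2M\varphi(u-1)$. Hence $\psi(Mu)\le4M^2\psi(u)$.

Since $Mu>w$, we have $\pi_{a+Mu}\le\sqrt\rho$. Also $\pi_a=\Omega(1/L)$, because $a$ is a mode and the variance is at most $L^2$. Thus $\psi(Mu)\ge L/3$, and so $\psi(u)\ge4\eta L$. The ratio $\pi_{j+u}/\pi_j$ decreases in $j$. It follows that
$$\mathbb P(Y\ge j+u)\le\xi\,\mathbb P(Y\ge j)\qquad\text{for integers }j\ge a.\tag{11}$$

We claim that $\mathbb P(\hat Y-u-3\ge x)\le\mathbb P(X\ge x)$ for every integer $x$. If $x\le a-3$, the right side equals $\xi\,\mathbb P(\hat Y-1\ge x)+1-\xi$, which is at least the left side. If $x>a-3$ and $x+u+3>h$, the left side is zero. In the remaining case, (11) bounds it by
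$$\xi\,\mathbb P(Y\ge x+3)\le\xi\,\mathbb P(\hat Y-1\ge x)=\mathbb P(X\ge x).$$

*Step 3: conclusion.* Both $\hat Y-u-3$ and $X$ have independent coordinates. By Step 2 and (10), $\mathbb E\Delta_S(\hat Y-u-3)\le R$. By (3), removing the truncation adds at most $n\rho^2\le R$. Now apply (P1). ∎

### Proof of Lemma 4

Contents outside $S\cup T$ have total mass $O(m\sqrt\rho\,L^2)=o(m)$. By (2), the non-heavy contents of $T$ also have mass $o(m)$.

Within $S$, the contents with $w_i\ge\kappa\mu_i$ have mass at most $km/\kappa=\alpha m/8$. Those with $w_i=0$ have $\mu_i\le2\sqrt\rho$, and so have total mass $o(m)$. Every other $i\in S$ has $r=w_i+1\le2\kappa\mu_i$. Then
$$\sqrt\rho\ge\mathbb P(Y_i=r)\ge e^{-\mu_i}(\mu_i/r)^r\ge\exp\big(-\mu_i(1+2\kappa\ln(2\kappa))\big),$$
so Content $i$ is heavy. This proves the mass bound.

Consequently, $\mathcal H$ is an initial segment that meets both requirements in the definition of $T$. Hence $T\subseteq\mathcal H$. ∎

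### Proof of Lemma 5

Here and in the next proof, we may ignore events of probability $O(1/m)$, since they contribute $O(1)$.

Call Content $i$ *rare* if $i\in S$ and $w_i<q$, and *common* otherwise. A rare content has $\mathbb P(Y_i\ge q)\le\sqrt\rho$. So its mean is at most some $\lambda=O(\rho^{1/(2q)})<1$, and it has no copy in either layer.

Let $e_i$ be the number of copies of Content $i$ in the two layers. Every common content satisfies
$$e_i\ge100q\qquad\text{and}\qquad e_i\ge2w_i/M.\tag{12}$$

*Step 1: common contents expand.* We claim that, with probability at least $1-2/m$, every set $A$ of common contents with $|\Gamma(A)|\le\alpha m$ satisfies
$$|\Gamma(A)|\ge|N(A)|+\tfrac34\sum_{i\in A}e_i.\tag{13}$$
Put $x=\sum_{i\in A}e_i$. It is enough to consider nonempty sets with $|N(A)|\le\alpha m$ and $x\le2\alpha m$.

Reveal the positions of the $x$ copies one at a time. Each lands in $N(A)$, or on a cache hit earlier, with conditional probability at most $\pi=\min\{4\alpha,2Mx/m\}$. So (13) fails with probability at most $2^x\pi^{x/4}$.

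By (12), $|A|\le x/q$, so at most $(ecmq/x)^{x/q}$ sets have a given $x$. Use the inequality $\pi^{1/4}\le(4\alpha)^{1/4-2/q}(2Mx/m)^{2/q}$ together with (7). The union bound is then at most
$$\sum_{q\le x\le2\alpha m}2^{-x}(x/m)^{x/q}\le2/m.$$

*Step 2: match the rare contents.* Process them from least to most popular. Each time, match as many requests as possible to idle caches storing that content. Let $K_0$ be the number of rare requests left unmatched.

For a rare Content $i$, let $K_i^*$ count the requests for it and for earlier rare contents that share a cache with it. This variable is binomial with mean at most $kq\mu_i$. At most $(K_i^*-w_i)^+$ requests for Content $i$ remain unmatched. By (P2),
$$\mathbb E(K_i^*-w_i)^+\le e(kq)^q\,\mathbb P(Y_i>w_i).$$
Lemma 1(a) now gives $\mathbb EK_0=O(R)$.

For a common Content $i$, let $K_i$ count the requests for rare contents that share a cache with it in the final placement. Given the placement, $K_i$ is binomial with mean at most $k(w_i+e_i)\lambda=O(e_i\lambda)$. By (P2) and (12),
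$$\mathbb E(K_i-e_i/20)^+\le(O(\lambda))^{5q}=O(\rho^2).$$

*Step 3: combine the bounds.* Assume (13). Let $|\Gamma(A)|\le\alpha m$, and let $A'$ be the common part of $A$. The matched rare requests of $A$ occupy at least $D(A\setminus A')-K_0$ caches of $\Gamma(A)$. At most $\sum_{i\in A'}K_i$ of these caches lie in $\Gamma(A')$. Therefore
$$D(A)-|\Gamma(A)|\le K_0+\sum_{i\in A'}\big(D_i+K_i-\tfrac34e_i\big)-|N(A')|.$$
Common contents in $S$ have $0.7e_i\ge u_i+3$. So the right side is at most
$$K_0+\sum_{i\text{ common}}(K_i-e_i/20)^++\Delta_S(D-u-3)+\sum_{i\notin S}(D_i-0.7e_i)^+,$$
which does not depend on $A$.

The first three terms have expectation $O(R)$, by Step 2 and Lemma 3. In the last sum, an exceptional content has $0.7e_i\ge h$, so it contributes at most $\rho^2$ by (3). Every other content in that sum has $\mu_i>L^2$ and $e_i\ge1.9\mu_i$. By the Chernoff bound, it contributes $O(e^{-\mu_i/40})=O(\rho^2)$. ∎

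### Proof of Lemma 6

The sum $\sum_{i\in\mathcal H}|D_i-\mu_i|$ has mean at most $\sum_{i\in\mathcal H}\sqrt{\mu_i}=o(m)$. By bounded differences, it is at most $\theta m/2$ with probability $1-e^{-\Omega(m)}$. By (P1), $D$ satisfies (6) with probability $1-O(1/m)$. Condition on a batch with both properties.

Call a heavy content *good* if $\mu_i/2\le D_i\le2\mu_i$. Let $\mathcal G$ be the set of good contents. Then $\mu(\mathcal H\setminus\mathcal G)\le\theta m$, and Lemma 4 gives
$$D(\mathcal G)\ge(1-\alpha/2)m,\qquad g(\mathcal G)\ge(1-4\theta)m.\tag{14}$$

Let $J_0$ be the set of caches that do not hold a bulk copy of a good content. It is a uniform random set of a fixed size at most $4\theta m$, and is independent of Layer 1. Let $G_1$ be the union of $G$ and Layer 1. We first find a matching in $G_1$ that covers almost all of $J_0$.

*Step 1: a fractional assignment.* By (6) and the max-flow min-cut theorem, there are nonnegative weights on the edges of $G$ with two properties. The load of Content $i$, meaning its total edge weight, is at most $D_i$. Cache $j$ has total weight $1-L^{-2}-r_j$, where $r_j\in[0,1]$ and $\sum_jr_j\le(1+1/L)\sigma$.

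Put weight $r_j$ on the Layer 1 edge of cache $j$. Every cache now has total weight $1-L^{-2}$. Let $\ell_i$ be the load of Content $i$.

For $i\notin T$, we have $\ell_i\le D_i$. For $i\in T$, the load is a sum of values $r_j$ sampled without replacement. Its mean and variance are at most $(1+1/L)(\mu_i+1)$. Since $T\subseteq\mathcal H$, the sum $\sum_{i\in T}(\ell_i-\mu_i)^+$ has mean $o(m)$. By bounded differences for permutations, it is at most $\theta m/4$ with probability $1-e^{-\Omega(m)}$.

On this event, trimming all loads down to $D_i$ loses at most $3\theta m/4$. By the integrality of bipartite matching, $G_1$ then has a matching $\mathcal M_2$ of size at least $(1-\theta)m$.

*Step 2: cover $J_0$ with few requests for each good content.* Put $D_i'=\lfloor\mu_i/4\rfloor$ for good contents, and $D_i'=D_i$ otherwise. For a set $J$ of caches, let $\nu(J)$ be the least number of its members left uncovered by a matching in $G_1$ with demands $D'$. This is the nullity function of a transversal matroid, and is nondecreasing in $J$.

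Let $J_1$ contain each cache independently with probability $8\theta$. Let $\ell_i'$ be the part of $\ell_i$ that comes from $J_1$, and put $\chi=\sum_i(\ell_i'-D_i')^+$. Trimming and integrality give
$$\nu(J)\le|J|/L^2+\chi\qquad\text{for all }J\subseteq J_1.\tag{15}$$

A good content has $\mathbb E\ell_i'\le16\theta\mu_i$. By (P3), $\mathbb Ee^{\gamma\ell_i'}\le e^{\mu_i}$. Its contribution to $\mathbb E\chi$ is therefore at most
$$\mathbb Ee^{\gamma(\ell_i'-D_i')}\le e^{\mu_i-\gamma\mu_i/5}\le\rho^3.$$
A content that is not good contributes nothing if it lies outside $T$, and at most $\mu_i$ if it lies in $T$. Averaged over batches, the latter contributions total at most $\sum_{i\in T}2\mu_ie^{-\mu_i/8}$. By (2), this is at most
$$\max\big\{2me^{-L^2/8},\ 4R\rho^{\delta/8-4\eta}\big\}\le4R.$$
So $\mathbb E\chi=O(R)$ after averaging over batches.

Now fix Layer 1 and $J_1$. Let $J$ keep each member of $J_1$ independently with probability $p$, and put $\bar\nu(p)=\mathbb E\nu(J)$. Let $J^\circ$ be the union of the circuits contained in $J$. Deleting a member of $J$ lowers $\nu$ by one exactly when that member lies in $J^\circ$. Also $\nu(J^\circ)=\nu(J)$. Differentiating, and applying (15) to $J^\circ$, gives
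$$p\,\bar\nu'(p)=\mathbb E|J^\circ|\ge L^2\big(\bar\nu(p)-\chi\big).$$
Thus $p^{-L^2}(\bar\nu(p)-\chi)$ is nondecreasing. It follows that
$$\bar\nu(1/2)\le\chi+m2^{-L^2}\le\chi+R.$$

A random half of $J_1$ contains each cache independently with probability $4\theta$. It has at least $|J_0|$ members with probability at least $1/2$. By the monotonicity of $\nu$, after averaging over batches,
$$\mathbb E\nu(J_0)\le2(\mathbb E\chi+R)=O(R).\tag{16}$$

*Step 3: merge the matchings.* Let $\mathcal M_1$ be a matching that uses only caches of $J_0$ and attains $\nu(J_0)$. Add to it those edges of $\mathcal M_2$ that meet neither $J_0$ nor a request used by $\mathcal M_1$. The resulting matching $\mathcal M$ has size at least $|\mathcal M_2|-|J_0|\ge(1-5\theta)m$.

We choose $\mathcal M$ using only the batch, Layer 1 and $J_0$. Given these, the bulk copies of good contents are still in uniform random order on the caches outside $J_0$.

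For good $i$, let $d_i\ge\mu_i/4$ be the number of its requests not used by $\mathcal M_1$. For $B\subseteq\mathcal G$, consider the caches outside $J_0$ that $\mathcal M$ either leaves unmatched or matches to a content of $B$. There are at most $5\theta m+d(B)$ of them. Let $\phi(B)$ count those that hold a bulk copy of a content of $B$.

Put $\zeta(B)=g(B)/g(\mathcal G)$, which is at most $16d(B)/m$. The variable $\phi(B)$ is hypergeometric, with
$$\mathbb E\phi(B)\le\big(80\theta+\zeta(B)\big)\,d(B).\tag{17}$$

*Step 4: bound the Hall defect.* Suppose that $D(A)>|\Gamma(A)|>\alpha m$. Let $J$ be the complement of $\Gamma(A)$, and let $B=\mathcal G\setminus A$. Caches in $J$ store only contents of $A^c$. They fall into three groups:

* At most $\nu(J_0)$ are unmatched members of $J_0$.
* At most $D(A^c)-d(B)$ are matched by $\mathcal M_1$, or are matched to a content that is not good.
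* All the others are counted by $\phi(B)$.

There are exactly $m$ requests and $m$ caches. Hence
$$D(A)-|\Gamma(A)|=|J|-D(A^c)\le\nu(J_0)+\phi(B)-d(B).\tag{18}$$
By (14), $D(A\cap\mathcal G)\ge\alpha m/2$. Good contents have $g_i\ge D_i/4$, so $\zeta(B)\le1-\alpha/8$. We split the sets $B$ with this property into two ranges.

First suppose that $\zeta(B)\le e^{-\gamma}/2$. By (17), $\mathbb E\phi(B)\le e^{-\gamma}d(B)$. Since $d_i\ge\delta L/4$, (P3) gives
$$\mathbb Ee^{\gamma(\phi(B)-d(B))}\le e^{-(\gamma-1)d(B)}\le\rho^{2|B|}.$$
By Jensen's inequality, the expected maximum of $\phi(B)-d(B)$ over these sets, including the empty set, is at most $\gamma^{-1}n\ln(1+\rho^2)=O(R)$.

Now suppose that $e^{-\gamma}/2<\zeta(B)\le1-\alpha/8$. Then $d(B)=\Omega(m)$, and (17) gives $\mathbb E\phi(B)\le(1-\alpha/16)\,d(B)$. By Hoeffding's inequality, $\phi(B)>d(B)$ has probability $e^{-\Omega(m)}$. There are at most $2^{|\mathcal H|}=e^{o(m)}$ such sets. So with probability $1-e^{-\Omega(m)}$, none of them has $\phi(B)>d(B)$.

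These two bounds, together with (16) and (18), prove the lemma. ∎
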